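# Scalable Distributed Adaptive Estimation from Aggregated Measurements: The Exact Trade-off Between Source Growth and Network Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how unstable a partially unknown source may be if a sensor network is to track it with guarantees that do not deteriorate as the network grows. Time is discrete and synchronous. Each node broadcasts only its estimate and hears only a noisy weighted average of its in-neighbors. To every family of balanced, source-reachable directed networks we attach a number $\tau\in[0,1]$, the escape rate of a random walk absorbed at the source. For an unforced observable linear source from a known bounded set with largest spectral radius $\alpha\ge1$, we prove that exponential input-to-state stability (ISS), uniform over the family, is achievable if and only if $\alpha\tau<1$. Necessity holds for all deterministic estimators, including nonlinear ones that know the graph and the source matrices. Sufficiency is attained by identical nodes that know neither, and that need no excitation and no noise bound. The same condition gives a uniform linear asymptotic gain when the source is driven by a bounded input known in advance. We compute $\tau$ for star, complete, cyclic, and path networks.

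## 1 Introduction

A sensor network that tracks an unstable source is in a race. Information moves one hop per step, while uncorrected errors grow geometrically. The designer needs to know which sources a topology can follow, whether the answer survives the addition of nodes, and what is lost when the source model is uncertain.

For a known model, such limits have been found for particular estimator structures. Khan and Jadbabaie [4] define the tracking capacity of a linear consensus-plus-innovations estimator. You and Xie [5] characterize consensusability under a common static gain, and [6] gives solvability conditions for discrete-time distributed observers. On one known graph, node-specific designs can remove the limit on instability [7, 8]. Bounds that are uniform in the network size, called scalable ISS [9], are more demanding. Obstructions are known for linear feedback [10, 11] and for homogeneous nonlinear controllers on chains [12].

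For uncertain models, adaptive observers either relay the source matrix from nodes that know it [13] or learn the frequencies of a harmonic source [14, 15]. The closest work is by Wafi, Montazeri Hedesh, and Siami [1], continued in [2, 3]. Their nodes are driven by one weighted aggregate of neighboring signals, and they ask for ISS, scalability, and explicit trade-offs between connectivity and source growth. Their conditions are sufficient ones for a particular observer, with graph-dependent constants. The discrete-time update in [1] is also formed from a coupling operator that contains the unknown source matrix.

We find the trade-off imposed by the aggregated measurement itself, whatever the estimator. To our knowledge, no condition that is both necessary and sufficient was available for general families of networks, even with a known source.

**The main contributions are:**

1. **An exact criterion.** For unforced sources with $\alpha\ge1$, scalable exponential ISS under process and link noise is achievable exactly when $\alpha\tau<1$ (Theorem 1). Knowing the graph and the source matrices does not change the threshold.
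2. **A strong converse.** If $\alpha\tau>1$, no deterministic estimator even keeps the errors uniformly bounded for every bounded noise level (Theorem 2).
3. **Reference inputs.** If $\alpha\tau<1$, a bounded input known in advance can be handled with an unknown input matrix and without excitation (Theorem 3).
4. **Explicit capacities.** The capacity $1/\tau$ is infinite for any single network. It equals $3$ for the family of cyclic networks with the weights of [1], and $1$ for paths (Section 6).

The construction borrows phase modulation over an additive channel [16], adaptation of a signal range to the current error [17], and barycentric spanners [18]. The converse is an indistinguishability argument in the tradition of [19]. All proofs are in the appendix and are self-contained.

**Notations.** For vectors, $|\cdot|$ is the maximum norm, and $\|\cdot\|$ is the induced matrix norm. The spectral radius is $\rho(\cdot)$, the all-ones vector is $\mathbf 1$, the forward shift is $\mathsf q$, and $\iota=\sqrt{-1}$. To *clip* a number to an interval is to replace it by the nearest point of that interval.

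## 2 Communication Network

A network $\mathcal G$ consists of a source $0$, sensing nodes $\mathcal V_m=\{1,\dots,m\}$, and weights $w_{ij}\ge0$ with which node $i$ hears agent $j$. As in [1], the weights are *balanced*, meaning $\sum_{j=0}^m w_{ij}=1$, and every node is reachable from the source. Put
$$W=[w_{ij}]_{i,j\in\mathcal V_m},\qquad \mathbb L=I_m-W,\qquad \mathbb L^{-1}=\sum_{s\ge0}W^s .$$

Let $\mathfrak G$ be any nonempty family of such networks, of arbitrary sizes. On each network, consider the random walk $X_0,X_1,\dots$ that moves from $i$ to $j$ with probability $w_{ij}$ and is absorbed at $0$. Write $\mathsf P_i$ and $\mathsf E_i$ for probability and expectation when $X_0=i$. Let $\sigma_S=\inf\{s\ge0:X_s\in S\}$. The worst mean absorption time is
$$H=\sup_{\mathcal G\in\mathfrak G}\|\mathbb L^{-1}\|\in[1,\infty].$$

The next quantity measures how much a node can be influenced by a set that it barely hears within $r$ steps:
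$$p_r(\varepsilon)=\sup\big\{\mathsf P_i(\sigma_S<\infty):\ \mathcal G\in\mathfrak G,\ i\in\mathcal V_m,\ S\subseteq\mathcal V_m,\ \mathsf P_i(\sigma_S<r)\le\varepsilon\big\}.$$
With $p_r=\lim_{\varepsilon\downarrow0}p_r(\varepsilon)$, the **escape rate** of $\mathfrak G$ is
$$\tau=\limsup_{r\to\infty}p_r^{1/r}\quad\text{if }H<\infty,\qquad \tau=1\quad\text{if }H=\infty. \tag{1}$$

**Proposition 1.**

(a) *We have $p_r\le\sup_{\mathfrak G}\|W^r\|$. If $H<\infty$ and $L=\lceil2H\rceil$, then $\|W^L\|\le1/2$ throughout $\mathfrak G$. Hence $\tau<1$ if and only if $H<\infty$.*

(b) *Suppose the nonzero entries of $W$ are bounded away from zero over $\mathfrak G$. Then $p_r$ is the supremum, over $\mathcal G$ and $i$, of the probability that the walk from $i$ visits a sensing node at distance at least $r$ from $i$.*

Here distance means the least number of steps the walk needs. Thus $\tau$ measures how far the walk travels before absorption.

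## 3 Problem Formulation

The source evolves as
$$x_{0,k+1}=A_0x_{0,k}+B_0u_k+\delta_k,\qquad y_{0,k}=C_0x_{0,k}, \tag{2}$$
with $x_{0,k}\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$, and $y_{0,k}\in\mathbb R^{n_y}$. The triple $(A_0,B_0,C_0)$ is an unknown element of a known bounded set $\Theta$, and each pair $(A_0,C_0)$ is observable. In [1], $C_0=I_n$ and $\Theta$ is a product of norm balls. We set
$$\alpha=\sup_\Theta\rho(A_0)$$
and assume $\alpha\ge1$. If $\alpha<1$, the sufficiency results below hold with $\alpha$ replaced by $1$.

Node $i$ broadcasts an estimate $y_{i,k}$ of $y_{0,k}$ and receives an aggregate $z_{i,k}$ with link noise $\xi_{i,k}$:
$$z_{i,k}=\sum_{j=0}^m w_{ij}y_{j,k}+\xi_{i,k},\qquad y_{i,k}=f_{\mathcal G,i,k}(z_{i,0},\dots,z_{i,k-1}). \tag{3}$$

An **estimator** is any collection of maps $f_{\mathcal G,i,k}$. No linearity, continuity, or memory bound is imposed. It is **anonymous** if the maps depend on neither $\mathcal G$ nor $i$. An anonymous estimator may be tuned to $\mathfrak G$ and $\Theta$, but its nodes do not know their own weights. Define
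$$e_k=\max_i|y_{i,k}-y_{0,k}|,\qquad \nu_k=\max\{|\delta_k|,\ \max_i|\xi_{i,k}|\}.$$

**Remark 1 (Information pattern).** A node cannot read the summands of $z_{i,k}$ separately and has no second channel. Anything it signals to its neighbors is part of $y_{i,k}$ and counts as estimation error. Our necessity results use these restrictions. They also use the link noise, which is absent from [1]. The sufficiency results include the case $\xi=0$.

### 3.1 Problem 1: Unforced Source

**Main objective:** For $u\equiv0$, find an estimator and constants $c\ge1$, $\lambda\in(0,1)$ such that
$$e_k\le c\max\Big\{\lambda^k|x_{0,0}|,\ \max_{t<k}\lambda^{k-t}\nu_t\Big\} \tag{4}$$
for all networks in $\mathfrak G$, sources in $\Theta$, initial states, noises, and times. We call such an estimator **scalably ISS**.

### 3.2 Problem 2: Source with a Reference Input

Here $u$ is a bounded sequence known to all nodes in advance, so the maps in (3) may depend on it.

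**Main objective:** Find a constant $c$ and, for each such $u$, an estimator such that
$$\sup_k e_k\le c\Big(|x_{0,0}|+\sup_k|u_k|+\sup_k\nu_k\Big),\qquad \limsup_{k\to\infty}e_k\le c\limsup_{k\to\infty}\nu_k \tag{5}$$
for all networks in $\mathfrak G$, sources in $\Theta$, initial states, and bounded noises.

Since $|y_{i,k}-z_{i,k}|\le2e_k+\nu_k$, the bound (5) implies the discrete-time objective of [1], with a gain independent of the network.

## 4 Adaptive Estimation for Problem 1

The estimator treats each output coordinate separately, so we describe it for $n_y=1$. Assume $H<\infty$, and fix $L=\lceil2H\rceil$ and $M=2n+1$. A *block* is a set of $M$ consecutive times.

### 4.1 Error Dynamics in Networked Systems

Time is divided into rounds, and $t$ denotes time within a round. At the start of a round, node $i$ holds a prediction $b_{i,t}$ of $y_{0,t}$, called its *baseline*. Let $v_t$ be the vector of errors $b_{i,t}-y_{0,t}$.

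If every node $j$ broadcasts $y_{j,t}=b_{j,t}+Pg_j$, where $g_j$ is a message and $P$ is a gain, then balance gives
$$z_{i,t}-b_{i,t}=P(Wg)_i-(\mathbb Lv_t)_i+\xi_{i,t}. \tag{6}$$
With $g=0$, the node measures $(\mathbb Lv_t)_i$. With large $P$, the number $(z_{i,t}-b_{i,t})/P$ approximates $(Wg)_i$.

To *relay $g$ for $s$ steps* means to do this $s$ times, each node using its decoded number as its next message. The result approximates $W^sg$. A complex message is relayed as two real messages.

Inverting $\mathbb L$ by relaying each of $M$ residuals over $r$ hops would take about $Mr$ steps, which is too slow to reach the threshold. We therefore send only one scalar over a long distance: the size of the residuals. Once a node knows this scale, phase modulation separates the source from the neighbors in a number of steps independent of $r$.

### 4.2 Reconstruction of Past Samples

A round has parameters $r\ge1$, $\eta\in(p_r,1)$, and $\Lambda\ge1$. Choose $\varepsilon\in(0,1)$ with $p_r(\varepsilon)\le\eta$, and set
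$$\beta=\frac{\varepsilon\eta}{2H},\quad \theta=\frac{\eta\beta}{26L^2r^2},\quad K=\frac1{\eta\beta\theta},\quad R=\frac{3rK}{\theta},\quad P=\frac{2\Lambda+1}{\theta}. \tag{7}$$
The round lasts
$$T=r+M(7L+1)$$
steps. Every node $i$ acts as follows, and broadcasts its baseline in any unused step.

**Step 1 (Measure).** For $t<M$, broadcast $b_{i,t}$ and record $d_{i,t}=b_{i,t}-z_{i,t}$.

**Step 2 (Find the scale).** Relay $g^{(0)}_i=\max_{t<M}|d_{i,t}|$ for $r-1$ steps, obtaining $g_i^{(1)},\dots,g_i^{(r-1)}$. Put $\mu_i=\sum_{s<r}|g_i^{(s)}|$. The *level* of the node is $\ell_i=\lceil\log_R(K^2\mu_i)\rceil$, or $-\infty$ if $\mu_i=0$.

Steps 3 and 4 are carried out for each $t<M$.

**Step 3 (Modulate).** Relay $d_{i,t}$ for $L-1$ steps. Let $\hat a_i$ be the sum of $d_{i,t}$ and the $L-1$ decoded numbers. Then, for $h=0,1,2$, relay
$$\Phi_i^h=\begin{cases}R^{\ell_i}\exp(\iota b_{i,t}/R^{\ell_i}),&\mu_i>0\text{ and }\ell_i\equiv h\pmod 3,\\ 0,&\text{otherwise,}\end{cases}$$
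for $L$ steps. Call the result $\hat\Phi_i^h$.

**Step 4 (Correct).** If $\mu_i=0$, put $\hat y_{i,t}=b_{i,t}$. Otherwise let $\ell^-=\lceil\log_R(K\mu_i)\rceil$ and compute
$$\Psi_\ell=\exp(-\iota b_{i,t}/R^\ell)\,\hat\Phi_i^{\,\ell\bmod3},\qquad \ell\in\{\ell^-,\ell^-+1\}.$$
Let $\hat s_i$ be $\sum_\ell R^{-\ell}\operatorname{Re}\Psi_\ell$ clipped to $[0,\tfrac12]$, and set
$$\hat v_i=\frac{\hat a_i+\sum_\ell\operatorname{Im}\Psi_\ell}{1-\hat s_i}. \tag{8}$$
Clip $\hat v_i$ to $[-\mu_i/\beta,\mu_i/\beta]$ and subtract the result from $b_{i,t}$ to obtain $\hat y_{i,t}$.

These steps use $M+(r-1)+M(7L-1)\le T$ time slots.

**Lemma 1.** *There is a constant $c_1$, depending only on the round parameters, such that the following holds on every $\mathcal G\in\mathfrak G$, for every sequence $y_0$ and every $E\ge0$. Suppose that*
$$|v_t|\le E\quad(t<M),\qquad |v_t|\le\Lambda E\ \text{ and }\ \max_i|\xi_{i,t}|\le\theta E\quad(t<T).$$
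*Then every node satisfies*
$$|\hat y_{i,t}-y_{0,t}|\le3\eta E\quad(t<M),\qquad |y_{i,t}-y_{0,t}|\le c_1E\quad(t<T).$$

The nodes do not know $E$. In $r+O(1)$ steps they reduce the error bound on a whole block by the factor $3\eta$, where $\eta$ may be arbitrarily close to $p_r$.

### 4.3 Adaptive Law and Stability

A *model* is a pair $(\phi,\psi)$ of the following form:

- $\phi$ is a real monic polynomial of degree $n$ with all roots of modulus at most $\alpha$.
- $\psi$ is a row of $n_u$ real polynomials of degree less than $n$, with coefficients in a fixed compact interval.

The interval is chosen so that $\big(\det(zI-A_0),\,C_0\operatorname{adj}(zI-A_0)B_0\big)$ is a model for every element of $\Theta$. A *trajectory* of a model is a solution of $\phi(\mathsf q)y=\psi(\mathsf q)u$.

A node stores reconstructed values on one *current* block. In Section 5 it also stores up to $J=2nn_u$ *archived* blocks.

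**Adaptive law.** Choose one model, and one trajectory of it on each stored block, to minimize the largest deviation from the stored values. The baseline is the continuation of the trajectory fitted to the current block.

The minimum exists by compactness, and ties are broken by a fixed rule. Write $U_s=(u_s,\dots,u_{s+2n-1})\in\mathbb R^J$.

**Lemma 2.** *There is $\kappa\ge1$, depending only on $\Theta$ and the set of models, with the following property. Let the current block start at $k_0$, and suppose that:*

1. *all stored values have error at most $Z$;*
2. *$|\delta_s|\le w$ from the start of the oldest stored block onward;*
3. *each $U_s$ with $s\ge k_0$ is within $w$ of a combination, with coefficients in $[-1,1]$, of the vectors $U_{s'}$ at the starting times $s'$ of the archived blocks (the empty combination is $0$).*

*Then, for all $t\ge0$,*
$$|b_{k_0+t}-y_{0,k_0+t}|\le\chi(t)(Z+w),\qquad \chi(t):=\kappa(t+1)^{2n}\alpha^t. \tag{9}$$

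The fitted model need not be close to the true one. Uncertainty costs only the polynomial factor in (9), which does not affect an exponential threshold. Combining the two lemmas with a converse gives the main result.

**Theorem 1.** *Let $\mathfrak G$ and $\Theta$ be as in Sections 2 and 3, with $\alpha\ge1$ and $u\equiv0$. The following are equivalent.*

(i) *$\alpha\tau<1$.*

(ii) *There is an anonymous, scalably ISS estimator.*

(iii) *The bound (4) can be achieved, with $c$ and $\lambda$ uniform over $\mathfrak G$ and $\Theta$, when the maps in (3) may also depend on the true pair $(A_0,C_0)$.*

Above the threshold, the failure is not caused by asking for linear gains or exponential decay.

**Theorem 2.** *Fix an observable pair $(A_0,C_0)$ with $\rho(A_0)\tau>1$, and let $u\equiv0$. For every estimator there is $\bar\nu<\infty$ such that $e_k$ is unbounded over all $\mathcal G\in\mathfrak G$, all $k$, and all data with $|x_{0,0}|\le\bar\nu$ and $\sup_t\nu_t\le\bar\nu$.*

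We therefore call $1/\tau$ the **capacity** of the family.

**Remark 2 (Continuous-time sources).** Let $\dot x_0=F_0x_0+d_0$ have full-state output, with $F_0$ in a bounded set whose spectral abscissae have supremum $\varsigma\ge0$. Sampling with period $\Delta t$ gives $\alpha=e^{\varsigma\Delta t}$. The sampled problem admits a scalably ISS estimator exactly when $\varsigma\,\Delta t<\log(1/\tau)$.

## 5 Adaptive Estimation for Problem 2

An input may act only at rare times that no regular block covers. Its effect must then be learned from blocks chosen for that purpose. These blocks must also be renewed, so that early errors are forgotten.

We insert occasional longer rounds at times when $U_k$ is close to one of $J$ representative limit points. Their blocks form the archive used by the adaptive law. The schedule, given in the appendix, depends on $u$ but not on the node or the graph.

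**Theorem 3.** *Let $\alpha\ge1$. If $\alpha\tau<1$, there is a constant $c$, depending only on $\mathfrak G$ and $\Theta$, such that for every bounded input known in advance some anonymous estimator satisfies (5). In particular, $e_k\to0$ whenever $\nu_k\to0$. If $\alpha\tau>1$, Problem 2 has no solution.*

No excitation is assumed. We do not decide the boundary case $\alpha\tau=1$ for Problem 2.

## 6 Results for Standard Topologies

Table 1 lists exact capacities. Each family contains networks of unbounded size. The star, two-way cycle, and path carry the weights used in [1].

| Family | Weights | $\rho(W)$ | $\tau$ | Capacity |
|---|---|---|---|---|
| Stars | $w_{i0}=1$ | $0$ | $0$ | $\infty$ |
| Complete graphs | $w_{i0}=0.4$, $w_{ij}=0.6/(m-1)$ for $j\ne i$ | $0.6$ | $0$ | $\infty$ |
| Two-way cycles | $w_{i0}=0.4$, $w_{i,i\pm1}=0.3$ | $0.6$ | $1/3$ | $3$ |
| One-way cycles | $w_{i0}=0.4$, $w_{i,i-1}=0.6$ | $0.6$ | $3/5$ | $5/3$ |
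| Paths | $w_{i,i-1}=1$ | $0$ | $1$ | $1$ |

**Table 1.** Escape rates and capacities. Cycle indices wrap around within $\mathcal V_m$.

The entries are obtained as follows.

- **Stars.** Here $W=0$, so $p_r=0$.
- **Complete graphs.** If $\mathsf P_i(\sigma_S<2)\le\varepsilon<1$, each step from outside $S$ enters $S$ with probability at most $\varepsilon$. Hence $p_2(\varepsilon)\le H\varepsilon$ with $H=2.5$, and $p_r=0$ for $r\ge2$.
- **Two-way cycles.** The function $f(x)=3^x+3^{-x}$ satisfies $f(x)=0.3f(x-1)+0.3f(x+1)$. Proposition 1(b) gives $p_r=2/(3^r+3^{-r})$.
- **One-way cycles.** Proposition 1(b) gives $p_r=0.6^r$.
- **Paths.** Here $\|\mathbb L^{-1}\|=m$, so $H=\infty$.

The three middle families have the same source weights and the same $\rho(W)$, but three different capacities. Stars and paths have identical spectra and lie at opposite extremes. So the spectrum of $\mathbb L$ does not determine the capacity.

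**Corollary 1.** *Let $\mathfrak G$ consist of networks with at most $\bar m$ nodes whose nonzero weights are all at least $w_*>0$. For example, $\mathfrak G$ may be a single network. Then Problems 1 and 2 have anonymous solutions for every $\Theta$ as in Section 3, however large $\alpha$ is.*

For comparison, take a scalar source $A_0=a>1$ on a two-way cycle with even $m\ge4$. The analysis in [1] requires $\mathcal S=\mathbb L\mathbf S+aW$ to be Schur, where $\mathbf S$ is diagonal with entries in $(-1,1)$. Write $\mathcal S=aI-\mathbb LD$ with $D=aI-\mathbf S\succ0$.

The extreme eigenvalues of $\mathbb LD$ are the extremes of $v^\top\mathbb Lv/v^\top D^{-1}v$. The constant and alternating sign vectors show that their ratio is at least $1.6/0.4=4$. Both must lie in $(a-1,a+1)$, which forces $a<5/3$ for every choice of gains. Theorem 1 allows every $a$ on a fixed cycle, and every $a<3$ uniformly over all cycles.

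## 7 Conclusion and Future Work

When nodes hear only a noisy aggregate, scalable ISS for an unforced source is governed by the single inequality $\alpha\tau<1$. Anonymous adaptive nodes attain this limit, and nodes that know the graph and the source cannot exceed it.

The estimator was designed to establish the threshold. It needs a common clock, solves a nonconvex fit, and has very large gains. Natural next questions are the smallest achievable ISS gain below capacity, inputs that are revealed only causally, and weights that change within a round.

## Appendix A: Proofs

Constants hidden in $O(\cdot)$ never depend on the particular network, source, input, or noise.

### Proof of Proposition 1

(a) A walk that first enters $S$ at a time at least $r$ has not been absorbed by time $r$. Hence $p_r(\varepsilon)\le\varepsilon+\sup_{\mathfrak G}\|W^r\|$.

The vectors $W^s\mathbf 1$ are entrywise nonincreasing in $s$, and their sum is at most $H\mathbf 1$. Therefore $(L+1)\|W^L\|\le H$. This gives $\|W^L\|\le1/2$ and $\tau\le2^{-1/L}$.

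(b) Let $w_*\in(0,1]$ be the lower bound, and take $\varepsilon<w_*^r$. Then $\mathsf P_i(\sigma_S<r)\le\varepsilon$ holds exactly when $S$ contains no node at distance less than $r$ from $i$. The largest such set gives the claim. ∎

### Proof of Lemma 1

We may assume $E>0$, since the case $E=0$ follows by a limit. By (6), each decoded number differs from $(Wg)_i$ by at most $(2\Lambda+\theta)E/P\le\theta E$. Since $\|W\|\le1$, relaying a real message for $s$ steps computes $W^sg$ with error at most $s\theta E$.

*Size of the broadcasts.* We have $|d_{i,t}-(\mathbb Lv_t)_i|\le\theta E$. Hence $|g_i^{(s)}|\le(2+r\theta)E\le3E$, and
$$\mu_i\le3rE. \tag{10}$$
Also $|\Phi_i^h|\le RK^2\mu_i$. All messages are therefore $O(E)$, which proves the second assertion.

Now fix $t<M$ and write $v=v_t$.

*A small scale certifies a small error.* We claim that
$$\mu_j\le\beta E\quad\Longrightarrow\quad|v_j|\le2\eta E. \tag{11}$$
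Let $f$ be the vector with entries $|(\mathbb Lv)_l|$. Then $f\le g^{(0)}+\theta E\mathbf 1$, so
$$\sum_{s<r}(W^sf)_j\le\mu_j+r^2\theta E\le2\beta E=\varepsilon\eta E/H.$$
Put $S=\{l:f_l>\eta E/H\}$. Markov's inequality and a union bound give $\mathsf P_j(\sigma_S<r)\le\varepsilon$. Hence $\mathsf P_j(\sigma_S<\infty)\le p_r(\varepsilon)\le\eta$.

Extend $v$ by the value $0$ at the source, and let $\sigma=\sigma_{S\cup\{0\}}$. Since $\mathsf E_j\sigma\le H$, optional stopping gives
$$v_j=\mathsf E_j\sum_{s<\sigma}(\mathbb Lv)_{X_s}+\mathsf E_j v_{X_\sigma}.$$
Each of the two terms has modulus at most $\eta E$. This proves (11).

*Only two levels matter.* Fix a node $i$ with $\mu_i\ge\eta\beta E$. From $R^{\ell^--1}<K\mu_i\le R^{\ell^-}$, together with (7) and (10), we obtain
$$R^{\ell^-}\ge E/\theta,\qquad R^{\ell^-+1}\ge3rK^2E,\qquad R^{\ell^--1}\le3rKE,\qquad R^{\ell^--2}\le\theta E. \tag{12}$$
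The second inequality uses $\theta\le\eta\beta$. Together with (10), it shows that no node has level above $\ell^-+1$.

By the third inequality, a node $j$ of level below $\ell^-$ has $\mu_j\le3rE/K\le\beta E$. Let $I$ be the set of nodes of level $\ell^-$ or $\ell^-+1$. Then (11) gives
$$|v_j|\le2\eta E\qquad(j\notin I). \tag{13}$$

*Demodulation.* Put $V=W^L$, whose row sums are at most $1/2$. Take $\ell\in\{\ell^-,\ell^-+1\}$. A node $j$ of level $\ell$ contributes $V_{ij}R^\ell\exp(\iota(v_j-v_i)/R^\ell)$ to $\Psi_\ell$. By (12),
$$\big|R^\ell e^{\iota(v_j-v_i)/R^\ell}-R^\ell-\iota(v_j-v_i)\big|\le\frac{(2E)^2}{2R^\ell}\le2\theta E.$$
Every other node in the same residue class has level at most $\ell^--2$, so it contributes at most $V_{ij}\theta E$ in modulus. Relaying adds at most $2L\theta E$. Therefore
$$\Big|\Psi_\ell-\sum_{j:\,\ell_j=\ell}V_{ij}\big(R^\ell+\iota(v_j-v_i)\big)\Big|\le3L\theta E.$$

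Define
$$s_i=\sum_{j\in I}V_{ij}\in[0,\tfrac12],\qquad q_i=\sum_{j\in I}V_{ij}(v_j-v_i),\qquad a_i=v_i-(Vv)_i.$$
The last estimate and the identity $\sum_{s<L}W^s\mathbb L=I_m-V$ yield
$$|\hat s_i-s_i|\le6L\theta,\qquad \Big|\sum_\ell\operatorname{Im}\Psi_\ell-q_i\Big|\le6L\theta E,\qquad|\hat a_i-a_i|\le L^2\theta E.$$
Moreover,
$$a_i+q_i=(1-s_i)v_i-\sum_{j\notin I}V_{ij}v_j.$$
By (13), the last sum has modulus at most $\eta E$. Since $1-\hat s_i\ge1/2$, formula (8) gives
$$|\hat v_i-v_i|\le2\big(L^2\theta+12L\theta+\eta\big)E\le3\eta E. \tag{14}$$

*Clipping.* There are three cases.

- If $\mu_i\ge\beta E$, the clipping interval contains $v_i$. Clipping then preserves (14).
- If $\eta\beta E\le\mu_i<\beta E$, the clipped value lies between $0$ and $\hat v_i$. Both endpoints are within $3\eta E$ of $v_i$, by (11) and (14).
- If $\mu_i<\eta\beta E$, the correction has modulus at most $\eta E$, and $|v_i|\le2\eta E$ by (11).

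In each case $|\hat y_{i,t}-y_{0,t}|\le3\eta E$. ∎

### Proof of Lemma 2

Let $(\phi,\psi)$ be the true model and $(\hat\phi,\hat\psi)$ the fitted one. One candidate in the fit is the true model, with the disturbance-free response from the true state at the start of each block. Its deviation from the stored values is at most $Z+O(w)$. Hence each fitted trajectory $\tilde y$ satisfies $|\tilde y-y_0|=O(Z+w)$ on its block.

By (2), $\phi(\mathsf q)y_0=\psi(\mathsf q)u+C_0\operatorname{adj}(\mathsf qI-A_0)\delta$. Consequently
$$\big[(\phi\hat\phi)(\mathsf q)(\tilde y-y_0)\big]_s=QU_s+O(w), \tag{15}$$
where $Q$ is the coefficient row of $\phi\hat\psi-\hat\phi\psi$. This row is bounded and is the same for all blocks.

Equation (15) holds at the start $s$ of each stored block, where its left side involves only that block. Thus $QU_s=O(Z+w)$ at those times. By hypothesis 3, the same bound holds for all $s\ge k_0$.

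Equation (15) also holds for the baseline at every $s\ge k_0$. Let $\zeta_1,\dots,\zeta_{2n}$ be the roots of $\phi\hat\phi$, and form the power series
$$F(z)=\sum_{t\ge0}(b_{k_0+t}-y_{0,k_0+t})z^t.$$
Every coefficient of $F(z)\prod_j(1-\zeta_jz)$ is $O(Z+w)$. For the first $2n$ coefficients this follows from the block estimate, and for the others from (15).

The coefficient of $z^s$ in $\prod_j(1-\zeta_jz)^{-1}$ has modulus at most $(s+1)^{2n-1}\alpha^s$. Multiplying the two series proves (9). ∎

### Proof of Theorem 1

The implication (ii)⇒(iii) is immediate.

**(i)⇒(ii).** Since $\alpha\ge1$, we have $\tau<1$ and $H<\infty$. The difference $T-r$ does not depend on $r$, so $\alpha\tau<1$ implies $p_r\,\chi(T+M)\to0$ as $r\to\infty$. Fix $r$ such that
$$\eta:=\frac1{6\chi(T+M)}>p_r,\qquad\text{and put}\qquad\Lambda:=\frac{\chi(2T)}{\chi(T+M)}.$$
Call a round with these parameters *ordinary*.

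Run ordinary rounds $N=0,1,\dots$ consecutively, with baseline $0$ in round $0$. After each round, its reconstructed block becomes the current block, and the adaptive law gives the next baseline. This estimator is anonymous.

Let $Z_N$ be the largest reconstruction error in round $N$. Let $w_N$ be the largest $\nu_t$ in rounds $N-1$ and $N$. Later noise does not affect round $N$, so it may be taken to be zero when applying Lemma 2. For $N\ge1$, that lemma shows that Lemma 1 applies with
$$E=\chi(T+M)(Z_{N-1}+w_N)+w_N/\theta.$$
Therefore
$$Z_N\le\tfrac12Z_{N-1}+O(w_N),\qquad e_k=O(Z_{N-1}+w_N)\ \text{ in round }N. \tag{16}$$
In round $0$, Lemma 1 applies with $E=O(|x_{0,0}|+w_0)$. Iterating gives, in round $N$,
$$e_k=O\Big(2^{-N}|x_{0,0}|+\sum_{l\le N}2^{l-N}w_l\Big).$$
The error $e_k$ does not depend on noise at times $t\ge k$, so we may set that noise to zero. Then (4) follows for any $\lambda\in(2^{-1/T},1)$.

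**(iii)⇒(i).** We build a run in which each node sees exactly what it would see in a noise-free run, although different nodes see different such runs. The construction is used again for Theorem 2.

*Reference runs.* Fix a network, and a source with $a=\rho(A_0)>0$. Take an eigenpair $(\zeta,x^\star)$ with $|\zeta|=a$. By observability, we can scale $x^\star$ so that $|C_0x^\star|=1$ and one entry of $C_0x^\star$ equals $1$. For a terminal time $k_1$, put
$$g_k=\operatorname{Re}(\zeta^{k-k_1}C_0x^\star).$$
This is a noise-free output whose initial state has norm at most $|x^\star|a^{-k_1}$. It satisfies $|g_k|\le a^{k-k_1}$ and $|g_{k_1}|=1$.

Given $v\in\mathbb R^m$, let $\bar y_{j,k}$ and $\bar z_{j,k}$ be the signals of node $j$ in the noise-free run with source output $v_jg$. Let $\epsilon_k$ bound the error at time $k$ in all $m$ reference runs. By balance, both $\bar y_{j,k}$ and $\bar z_{j,k}$ are within $\epsilon_k$ of $v_jg_k$.

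*The actual run.* Let the source be identically zero. Take sets $\mathcal V_m=D_{-1}\supseteq D_0\supseteq\dots\supseteq D_{k_1-1}$. For $j\in D_k$, choose $\xi_{j,k}$ so that $z_{j,k}=\bar z_{j,k}$. Set all other noise to zero.

By (3), $y_{l,k}=\bar y_{l,k}$ for $l\in D_{k-1}$. For $j\in D_k$ we have $\xi_{j,k}=\bar z_{j,k}-\sum_{l\ge1}w_{jl}y_{l,k}$, and hence
$$|\xi_{j,k}|\le|(\mathbb Lv)_j|\,a^{k-k_1}+2\epsilon_k+\Big(\sum_{l\in\mathcal V_m\setminus D_{k-1}}w_{jl}\Big)\big(e_k+|v|a^{k-k_1}+\epsilon_k\big). \tag{17}$$
Also,
$$e_{k_1}\ge|v_i|-\epsilon_{k_1}\qquad(i\in D_{k_1-1}). \tag{18}$$

We use two choices of $v$ and $D_k$.

*Choice A.* Take $v=\mathbb L^{-1}\mathbf 1$, all $D_k=\mathcal V_m$, and a node $i$ with $v_i=\|\mathbb L^{-1}\|$. Then (17) gives $\nu_k\le a^{k-k_1}+2\epsilon_k$.

*Choice B.* Let $\varepsilon\in(0,1)$ and $k_1>r$, and take $i,S$ with $\mathsf P_i(\sigma_S<r)\le\varepsilon^r$. Put $v_j=\mathsf P_j(\sigma_S<\infty)$. Then $|v|\le1$, $|\mathbb Lv|\le1$, and $\mathbb Lv$ vanishes outside $S$. Define
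$$S_0=S,\qquad S_{t+1}=S_t\cup\Big\{j:\sum_{l\in S_t}w_{jl}>\varepsilon\Big\}.$$
By induction, $\mathsf P_j(\sigma_S\le t)\ge\varepsilon^t$ for $j\in S_t$. Hence $i\notin S_{r-1}$.

Let $D_k=\mathcal V_m$ for $k<k_1-r$, and $D_{k_1-r+t}=\mathcal V_m\setminus S_t$ for $0\le t<r$. Then $i\in D_{k_1-1}$, and (17) gives
$$\nu_k\le\begin{cases}|\mathbb Lv|\,a^{k-k_1}+2\epsilon_k,&k<k_1-r,\\ 2\epsilon_k+\varepsilon\big(e_k+|v|a^{k-k_1}+\epsilon_k\big),&k_1-r\le k<k_1.\end{cases} \tag{19}$$
This bound remains valid if $v$ is multiplied by a constant.

*Conclusion.* Assume (4). Since $\alpha\ge1$, some source has $a>\lambda$. Fix any such source, and put
$$\omega=\lambda/a,\qquad \Xi=\max_{k<k_1}\lambda^{k_1-k}\nu_k,\qquad \varrho=c|v||x^\star|\omega^{k_1}.$$
Applying (4) to the reference runs, we may take $\epsilon_k=\lambda^{k-k_1}\varrho$. Applying it to the actual run gives $\lambda^{k_1-k}e_k\le c\,\Xi$ for $k\le k_1$. Note that $\varrho\to0$ as $k_1\to\infty$.

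In Choice A, $\Xi\le1+2\varrho$. Letting $k_1\to\infty$ in (18) gives $\|\mathbb L^{-1}\|\le c$. Thus $H\le c$.

In Choice B, (19) gives
$$\Xi\le\omega^r+2\varrho+\varepsilon(c\,\Xi+1+\varrho).$$
For $\varepsilon\le1/(2c)$, it follows that $\Xi\le2(\omega^r+3\varrho+\varepsilon)$. Letting $k_1\to\infty$ in (18) gives $v_i\le2c(\omega^r+\varepsilon)$.

Take the supremum over $\mathcal G,i,S$, and then let $\varepsilon\downarrow0$. We obtain $p_r\le2c\,\omega^r$, so $a\tau\le\lambda$. The supremum over sources gives $\alpha\tau\le\lambda<1$. ∎

### Proof of Theorem 2

Here $a=\rho(A_0)>1$. Suppose that, for every $\bar\nu$, data of size at most $\bar\nu$ produce errors at most $\Gamma(\bar\nu)<\infty$ throughout $\mathfrak G$.

Use the preceding construction, with $k_1$ so large that $|v||x^\star|a^{-k_1}\le1$. We may then take $\epsilon_k=\Gamma(1)$. Put $\bar\nu=1+2\Gamma(1)$ and $\Gamma_*=\Gamma(\bar\nu)+\Gamma(1)$.

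In Choice A, $\nu_k\le\bar\nu$. Hence (18) gives $H\le\Gamma_*$.

In Choice B, multiply $v$ by $a^r$ and take $\varepsilon\le1/(\Gamma_*+a^r)$. We show by induction that $\nu_k\le\bar\nu$. If this holds before time $k$, causality gives $e_k\le\Gamma(\bar\nu)$. Either line of (19) then gives $\nu_k\le\bar\nu$.

Now (18) yields $a^r\mathsf P_i(\sigma_S<\infty)\le\Gamma_*$. Hence $p_r\le\Gamma_*a^{-r}$ for all $r$, and $a\tau\le1$. This is a contradiction. ∎

### Proof of Theorem 3

If $\alpha\tau>1$, Theorem 2 contradicts the first bound in (5) for $u\equiv0$. Assume now that $\alpha\tau<1$.

*Representative inputs.* Let $\Omega$ be the compact set of limit points of $(U_k)$. Choose a basis of $\operatorname{span}\Omega$ from $\Omega$ that has maximal volume. By Cramer's rule, every element of $\Omega$ is a combination of this basis with coefficients in $[-1,1]$. Pad the basis with elements of $\Omega$ to a list $U^0,\dots,U^{J-1}$.

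Choose times $T\le k_1<k_2<\cdots$ such that
$$U_{k_N}-U^{N\bmod J}\to0,\qquad k_{N+1}-k_N\ge\Delta.$$
The constant $\Delta$ is fixed below.

*Schedule.* A *long* round has parameters $\eta'=1/(6\chi(3T))$, an integer $r'\ge r$ with $p_{r'}<\eta'$, and $\Lambda'=\chi(3T+T')/\chi(3T)$. Here $T'$ is its length. Let $\theta'$ be the corresponding constant in (7).

Start a long round at each $k_N$. Add its block to the archive, which retains the last $J$ such blocks, and leave the current block unchanged. Before $k_1$, and after each long round, run as many ordinary rounds as fit before the next long round. Broadcast the baseline in the remaining steps. Start from baseline $0$, and apply the adaptive law after every round. At time $k_N$, the current block then started less than $2T$ steps earlier.

*Error levels.* Let $Z_N$ be the largest error of any stored value at time $k_N$. Let $w_N$ be the least number with the following two properties:

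- It bounds $\nu_s$ from the start of the oldest block stored at time $k_N$ onward.
- It satisfies hypothesis 3 of Lemma 2 for all times $s\ge k_N-2T$, both before and after the $N$th archive update.

Taking zero coefficients in hypothesis 3 gives the first bound below. The second holds because the starting times of the stored blocks tend to infinity, $\operatorname{dist}(U_s,\Omega)\to0$, and the archived input vectors approach $U^0,\dots,U^{J-1}$:
$$\sup_N w_N\le\bar w:=\sup_k\nu_k+\sup_k|u_k|,\qquad \limsup_N w_N\le\limsup_k\nu_k. \tag{20}$$

*One cycle.* By Lemma 2, Lemma 1 applies to the $N$th long round with
$$E=\chi(3T)(Z_N+w_N)+w_N/\theta'.$$
The newly archived block therefore has error at most $Z_N/2+O(w_N)$. All stored errors are now at most some $Y=Z_N+O(w_N)$, and we take $Y\ge w_N$.

Let $Y_j$ be the error of the current block after the $j$th subsequent ordinary round. During the first of these rounds, the baseline error is at most $2\chi(3T+T')Y$. Lemma 1 gives $Y_1\le c_2Y$, with $c_2$ independent of $\Delta$. As in (16), the later rounds satisfy
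$$Y_{j+1}\le\tfrac12\max\{Y_j,Y\}+O(w_N).$$
By induction,
$$Y_j\le\max\{2^{1-j}c_2Y,\ Y/2\}+O(w_N).$$

Fix $\Delta$ so that every cycle contains at least $2+\log_2c_2$ ordinary rounds, where we take $c_2\ge1$. At time $k_{N+1}$, the current block then has error at most $Z_N/2+O(w_N)$. Including the archive, we obtain a constant $c_3$ such that
$$Z_{N+1}\le\max_{\max\{1,N-J+1\}\le l\le N}\big(\tfrac12Z_l+c_3w_l\big). \tag{21}$$
Lemmas 1 and 2 also give $e_k=O(Z_N+w_N)$ for $k_N\le k<k_{N+1}$.

*Conclusion.* Before $k_1$, the argument for (16) applies with every $w_N$ replaced by $\bar w$. So $Z_1$ and all errors before $k_1$ are $O(|x_{0,0}|+\bar w)$.

Induction in (21) gives $\sup_NZ_N\le\max\{Z_1,2c_3\bar w\}$. Taking upper limits in (21) then gives $\limsup_NZ_N\le2c_3\limsup_Nw_N$. Together with (20), these bounds prove (5). ∎

### Proof of Corollary 1

From any node, the walk is absorbed within $\bar m$ steps with probability at least $w_*^{\bar m}$. Hence $H\le\bar m\,w_*^{-\bar m}$. The walk never visits a sensing node at distance $\bar m$ or more from its start, so Proposition 1(b) gives $p_r=0$ for $r\ge\bar m$. Thus $\tau=0$, and Theorems 1 and 3 apply. ∎
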